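# OFFLINE REINFORCEMENT LEARNING FROM THE BEST TRAJECTORIES ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Offline reinforcement learning (RL) datasets are often improved by keeping only the successful episodes, or only the top 10% by return. Such filtering biases the observed transitions, can hide failures entirely, and can destroy the Markov property on which trajectory stitching relies. We show that the optimal supported policy can nevertheless be learned from the retained episodes, and we determine the minimax sample complexity up to logarithmic factors. Suppose that the behavior policy is Markov and known, a model class $\mathcal P$ is realizable, and the retained data cover a target policy with concentrability $C$. If the filter is nondecreasing in the return and keeps a fraction $p$ of the episodes, then $\tilde\Theta(C^2H\log|\mathcal P|/(p\epsilon^2))$ retained episodes of length $H$ are sufficient for accuracy $\epsilon$, and necessary in the worst case. For success filters and exponential return weights, the factor $C^2/p$ improves to $C$. For non-monotone filters, no amount of data suffices in general. The main tool is a stitching inequality for Markov chains conditioned on a large additive score.

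## 1 INTRODUCTION

Offline RL learns a policy from a fixed dataset, and methods that stay close to the data inherit its quality. It is therefore natural to improve the dataset first. The paper *Enhancing Offline Reinforcement Learning with an Optimal Supported Dataset* does this with OSD-DICE, which fits a transition model and then reweights state-action pairs toward the best policy that the data support.

A simpler practice is to select whole trajectories, by keeping the top 10% (Chen et al., 2021) or by weighting them with their exponentiated return or advantage (RW and AW; Hong et al., 2023). The authors of OSD-DICE point out that such rules mostly lack a guarantee of reaching the optimal supported policy. They also report that top-10% selection helps behavior cloning but does little for behavior-regularized RL, and they attribute this to the smaller dataset. This raises a question about the data itself: **does a return-filtered dataset still determine the optimal supported policy, and at what statistical cost?** The question matters whenever a dataset is released only after curation.

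There are two obstacles. First, the filter keeps lucky outcomes, so the retained transitions do not follow the true dynamics. Second, a return threshold couples the past and the future: a retained episode with a poor beginning must have a good ending. The target policy may join pieces of many episodes into a trajectory unlike any observed one, and the usual justification for doing so no longer applies. Importance sampling over trajectories avoids this issue, but its variance can be exponential in the horizon.

We answer the question as follows. Multiplying an entry by $\log|\mathcal P|/\epsilon^2$ gives the number of retained episodes, up to logarithmic factors.

| Filter | Cost | Source |
|---|---|---|
| None | $C$ | Wang et al. (2025), known rewards |
| Product form (success-only, RW, AW) | $CH$, tight | Theorems 1 and 4 |
| Monotone in the return (top 10%) | $C^2H/p$, tight | Theorems 1 and 4 |
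| Arbitrary function of the return | $\infty$ | Proposition 1 |

A single algorithm attains both new upper bounds. It needs a realizable model class, as OSD-DICE does, but no value or density-ratio class. In the tabular case it can be replaced by convex programs.

## 2 RELATED WORK

Distribution-correction methods (Lee et al., 2021; Zhan et al., 2022), including OSD-DICE, assume that next states are drawn from the true kernel. So does pessimism over a likelihood confidence set (Uehara & Sun, 2022; Wang et al., 2025). Our algorithm uses that template with a different likelihood and a different objective.

The bias of return conditioning in stochastic environments is well known (Paster et al., 2022; Brandfonbrener et al., 2022). Russo (2026) interprets imitation of successes as a policy improvement step, and Brun & Sun (2026) study its convergence. We ask what any learner can recover from one filtered batch. Jia et al. (2025) and Ren & Xie (2026) study trajectory-level labels on unfiltered data. The product case of our Theorem 2 is a variant of the change-of-trajectory-measure lemma of Jia et al. The monotone case concerns data that are not Markov and needs a different argument.

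Conditional likelihood is standard in truncated statistics, where it has been used to estimate Gaussians and Boolean products (Daskalakis et al., 2018; Fotakis et al., 2020). Plevrakis (2021) treats censored linear dynamics. At a single time step, our problem resembles the random truncation model (Woodroofe, 1985), in which two independent variables are seen only if they satisfy an inequality. We know of no earlier guarantee, polynomial in the horizon, for policy optimization from return-truncated trajectories in stochastic MDPs.

## 3 BACKGROUND

**Markov decision process.** We consider episodes of length $H$ with finite state, action and reward sets. Put $T=H+1$ and let $s_0,s_T$ be fixed dummy states. A trajectory is a path $\tau=(z_0,\dots,z_H)$ in a known layered graph of possible transitions, where $z_0=(s_0,s_1)$ and $z_h=(s_h,a_h,r_h,s_{h+1})$. Its return $R(\tau)=\sum_h r_h$ lies in $[0,1]$.

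For a model $M$, let $M(\tau)$ be the product of the initial probability and the probabilities of the outcomes $(r_h,s_{h+1})$. For a policy $\pi$, possibly history-dependent, let $\pi(\tau)$ be the product of its action probabilities. Then $J_M(\pi)=\sum_\tau R(\tau)\pi(\tau)M(\tau)$. For the true model $M^*$, write $J=J_{M^*}$ and $\mathbb P^\pi=\pi M^*$.

**Filtered datasets.** A behavior policy $\pi_\beta$ generates independent episodes, and $\mathbb E$ denotes expectation under $\mathbb P^{\pi_\beta}$. Each episode is kept with probability $g(\tau)$. The learner sees only $n$ independent draws from
$$\mu(\tau)=g(\tau)\pi_\beta(\tau)M^*(\tau)/p,\qquad p=\mathbb E[g]>0 .$$

The filter is *monotone* if $g=G(\sum_h u_h(z_h))$ for a nondecreasing $G:\mathbb R\to[0,1]$. The additive score may be the return, or the return minus a baseline depending on $s_1$. Let $\Lambda$ be the number of its possible values. Only $\log\Lambda$ enters the statistical bounds, and $\Lambda\le T2^b$ for $b$-bit fixed-point rewards.

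The filter has *product form* if $g=\prod_h g_h(z_h)$ with $g_h\ge0$. This includes success filters and the trajectory distributions produced by RW and AW.

**Optimal supported value.** Let $Q$ be a nonnegative measure on trajectories of mass at most one, and write $Q[\cdot]$ for integration. Call $Q$ *$C$-supported* if $Q(z_h=z)\le C\mu(z_h=z)$ for all $h,z$. Define
$$J_C=\max\{Q[R]:\ Q\text{ is }C\text{-supported and }Q\le\mathbb P^\pi\text{ for some }\pi\}.$$
Only single transitions must be covered. In particular, $J_C\ge J(\pi)$ if the trajectories of $\pi$ with positive return form a $C$-supported measure. When $g\equiv1$, ordinary single-policy concentrability implies this condition.

We write $\mathrm{Hel}^2(f,f')=\sum(\sqrt f-\sqrt{f'})^2$, and $\lesssim$ hides absolute constants.

## 4 METHOD

Section 4.1 shows what filtering can destroy. Section 4.2 gives the algorithm and its guarantee, and Section 4.3 gives two extensions. All proofs are in Appendix A.

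### 4.1 OBSTACLES TO LEARNING FROM FILTERED DATA

**Proposition 1.** *The following hold for every $n$, on problems with $H\le2$ and $p\ge1/10$ whose optimal policy has a $2$-supported trajectory law.*

*(i) Top-10% data can be distributed exactly as unfiltered data from another MDP, whose optimal policy loses more than $0.8$ in the true MDP.*

*(ii) If $\pi_\beta$ is unknown, every learner has expected regret at least $0.4$ on some top-10% problem.*

*(iii) If $\pi_\beta$ is known and Markov, but $g$ is a known non-monotone function of the return, every learner has expected regret at least $0.3$ on some problem. The same holds for a success filter and a known non-Markov $\pi_\beta$.*

Part (i) shows that a standard offline RL method can fail on filtered data however large the dataset is. Parts (ii) and (iii) motivate Assumptions 2 and 3 below.

### 4.2 SELECTION-CORRECTED PESSIMISM

Let $p_M=\sum_\tau g(\tau)\pi_\beta(\tau)M(\tau)$ be the retention rate predicted by $M$, and discard models with $p_M=0$. We correct both the likelihood and the objective by $p_M$. The second correction accounts for failures that affect all policies equally and leave no trace in the data.

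---

**Algorithm 1** Selection-Corrected Pessimism (SCP)

**Inputs:** retained episodes $\tau_1,\dots,\tau_n$, class $\mathcal P$, policy $\pi_\beta$, filter $g$, confidence $\delta\le1/2$.

1. Compute $\mathcal L(M)=\sum_i\log M(\tau_i)-n\log p_M$.
2. Let $\widehat{\mathcal P}=\{M\in\mathcal P:\mathcal L(M)\ge\max_{\mathcal P}\mathcal L-\beta\}$, where $\beta=2\log(|\mathcal P|/\delta)$.

**Return:** $\hat\pi\in\arg\max_\pi\min_{M\in\widehat{\mathcal P}}J_M(\pi)/p_M$.

---

#### 4.2.1 THEORETICAL RESULTS FOR SCP

**Assumption 1** (Realizability). *The class $\mathcal P$ is finite and contains $M^*$.*

**Assumption 2** (Behavior). *The policy $\pi_\beta$ is Markov and known.*

**Assumption 3** (Filter). *The filter is known, and is monotone or of product form.*

**Theorem 1** (Sample complexity of SCP). *Under Assumptions 1–3, with probability at least $1-\delta$, simultaneously for all $C\ge1$,*
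$$J_C-J(\hat\pi)\lesssim\begin{cases}C\sqrt{\dfrac{H\log(2\Lambda Hn)\log(|\mathcal P|/\delta)}{pn}}&\text{for a monotone filter},\\[3mm]\sqrt{\dfrac{CH\log(|\mathcal P|/\delta)}{n}}&\text{for a product filter}.\end{cases}$$

**Remark 1.** The guarantee concerns the true, unfiltered return. The second bound does not depend on $p$, even if $p$ is exponentially small.

**Remark 2.** Collecting the dataset takes about $N=n/p$ episodes. Put $\bar C=C/p$, the concentrability relative to the unnormalized retained measure. Product filters need $N\propto\bar C$, while return thresholds need $N\propto\bar C^2$. In this sense, thresholding squares the concentrability.

The theorem rests on the following inequality. It says that an additive functional that nearly vanishes on retained trajectories also nearly vanishes on trajectories stitched from them.

**Theorem 2** (Stitching inequality). *Let $\pi_\beta$ be Markov, let $F=\sum_hf_h(z_h)$ with $f_h\in[-\infty,\infty)$, and suppose that $\mu[\min(1,F^2)]\le\Delta^2$. Let $Q$ be $C$-supported. For a monotone filter and every $\eta\in(0,1]$,*
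$$Q[\min(1,|F|)]\le160\,C\Delta\sqrt{T\log(2\Lambda/\eta)/p}+32\,CT\eta/p .$$
*For a product filter, $Q[\min(1,|F|)]\le8\Delta\sqrt{CT}$.*

Monotonicity enters through an exchange argument. If two prefixes reach the same state, any suffix that gets the worse prefix accepted also gets the better one accepted. The data therefore compare the two prefixes. Two telescoping entropy bounds then limit the accumulated error to order $\sqrt H$.

### 4.3 EXTENSIONS

#### 4.3.1 UNKNOWN FILTER AND ESTIMATED BEHAVIOR

For a hard cutoff, neither the threshold nor the score needs to be known, and an estimate of the behavior policy suffices.

**Corollary 1.** *Suppose that Assumption 1 holds, $\pi_\beta$ is Markov, and $g$ is monotone. Let $\mathcal G\ni g$ be a finite class of $\{0,1\}$-valued filters. Let $\mathcal B\ni\pi_\beta$ be a finite policy class with $\mathrm{Hel}^2(\mathbb P^b,\mathbb P^{\pi_\beta})\le\epsilon_\beta^2$ for all $b\in\mathcal B$. Run SCP over the triples in $\mathcal P\times\mathcal B\times\mathcal G$, using the retained law and retention rate of each triple. Then the monotone bound of Theorem 1 holds with $\log(|\mathcal P|/\delta)/n$ replaced by*
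$$\log(|\mathcal P||\mathcal B||\mathcal G|/\delta)/n+\epsilon_\beta^2/p .$$

#### 4.3.2 A CONVEX FORMULATION FOR TABULAR MDPS

Suppose that the score is the return and that the graph has $E$ transitions in total. Assign a parameter $\theta(z)\in[-\log(ETn^3),\log(2n)]$ to each transition, and put
$$k_\theta(\tau)=e^{\sum_h\theta(z_h)},\qquad Z(\theta)=\sum_\tau g\,\pi_\beta\,k_\theta,\qquad U_\theta(\pi)=\sum_\tau R\,\pi\,k_\theta .$$
The likelihood $\mathcal L(\theta)=\sum_i\log k_\theta(\tau_i)$ is linear. Among the parameters with $Z(\theta)\le1$, let $\widehat\Theta$ consist of those whose likelihood is within $\beta$ of the maximum. Here $\beta$ is a sufficiently large constant multiple of $E\log(En)+\log(1/\delta)$.

**Theorem 3.** *Under Assumption 2 and with a known monotone filter, any $\hat\pi\in\arg\max_\pi\min_{\theta\in\widehat\Theta}U_\theta(\pi)$ satisfies the monotone bound of Theorem 1 with $\beta$ in place of $\log(|\mathcal P|/\delta)$. This problem is dual to the convex minimization $\min_{\theta\in\widehat\Theta}\max_\pi U_\theta(\pi)$. Both $Z(\theta)$ and $\max_\pi U_\theta(\pi)$ can be evaluated with $O(E\Lambda)$ arithmetic operations.*

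## 5 LOWER BOUNDS

**Theorem 4.** *There are absolute constants $c,C_0>0$ such that the following holds for all $p\le1/10$, $C\ge C_0$, $H\ge C_0\log^2(C/p)$ and integers $d,n\ge1$.*

*(i) There are a Markov behavior policy, a return threshold with $\Lambda=O(H)$, and a class of $2^d$ models with retention rates in $[p,3p]$, such that every learner knowing all three has, in some model,*
$$\text{expected regret against }J_C\ \ge\ c\min\Big\{1,\ \frac{C}{\log(C/p)}\sqrt{\frac{Hd}{pn}}\Big\}.$$

*(ii) With a success filter instead, the same holds with the bound $c\min\{1,\sqrt{CHd/n}\}$.*

Thus Theorem 1 is tight jointly in $C,H,p,n$ and $\log|\mathcal P|$, up to logarithmic factors.

## 6 CONCLUSION AND FUTURE WORK

Under Assumptions 1–3, a return-filtered dataset determines a near-optimal supported policy at polynomial cost. A hard threshold can cost a factor of about $C/p$ more than an exponential weight, at equal dataset size and coverage. These are worst-case results for stochastic MDPs, and we do not claim that they explain experiments on nearly deterministic benchmarks. It remains open to remove the dependence on $\Lambda$ and to find a model-free method with the same rates.

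# A PROOFS

## A.1 PROOF OF PROPOSITION 1

Take $H=1$. Action 1 pays $0.9$ on success, action 2 pays $1$ on success, and failure pays zero. One action always succeeds and has behavior probability $1/20$. The other succeeds with probability $1/19$ and has behavior probability $19/20$.

Keeping positive returns gives $p=1/10$. Whichever action is safe, $\mu$ is uniform on the two successful outcomes. This is also the unfiltered law of a uniform policy when both actions always succeed, in which case action 2 is optimal. The unsafe action loses more than $0.8$. Making action 1 safe proves (i), and averaging over the two choices proves (ii).

For (iii), take two steps with one live state at each step and actions $a\in\{0,1\}$. In model $\sigma\in\{0,1\}$, action $\sigma$ is safe. The other action crashes into a zero-reward absorbing state with probability $1/2$. A surviving move pays $a/100$, and surviving the second move pays an additional $0.9$.

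Use the uniform behavior policy and keep the episodes with $R=0.91$. In both models $p=1/4$, and $\mu$ is uniform on the surviving paths $01$ and $10$. Playing $\sigma$ twice is optimal, $2$-supported, and worth at least $0.9$. Every action pair has survival probability at most $5/8$ on average over $\sigma$. The average regret is therefore at least $0.9\cdot\frac38-0.02>0.3$. The same $\mu$ arises if the behavior plays $01$ or $10$ uniformly and all survivors are kept. ∎

## A.2 PROOF OF THEOREM 2

We first prove a version on the unit circle, where all quantities are bounded.

**Lemma 1.** *Let $g$ be monotone, let $\chi_h(z_h)$ be complex numbers of modulus one, and put $\chi=\prod_h\chi_h$ and $\varepsilon^2=\mathbb E[g|\chi-1|^2]$. There are functions $\phi_h$ with $\phi_0=\phi_T=1$ such that*
$$\sum_{h=0}^{T-1}\mathbb E\big[g\,|\phi_h(s_h)\chi_h-\phi_{h+1}(s_{h+1})|\big]\le20\varepsilon\sqrt{T\log(2\Lambda/\eta)}+8T\eta .$$

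*Proof.* Split the product and the score at time $h$:
$$A_h=\prod_{j<h}\chi_j,\quad B_h=\prod_{j\ge h}\chi_j,\quad X_h=\sum_{j<h}u_j,\quad Y_h=\sum_{j\ge h}u_j .$$
For a state $s$ and a transition $z$ at time $h$, let
$$p(s)=\mathbb E[g\mid s],\qquad p(z)=\mathbb E[g\mid z],\qquad\varepsilon(s)^2=\mathbb E[g|\chi-1|^2\mid s].$$
Thus $\mathbb E[\varepsilon(s_h)^2]=\varepsilon^2$ for every $h$. Define
$$\phi_h(s)=\mathbb E[gA_h\mid s]/p(s),\qquad\psi_h(s)=\mathbb E[gB_h\mid s]/p(s).$$
States with $p(s)=0$ contribute nothing, and we set both functions to zero there. We have $\phi_0=1$. At the end we reset $\phi_T$ to $1$, which costs at most $p|\phi_T-1|\le\varepsilon$.

**Step 1: prefixes.** We claim that
$$\sum_h\mathbb E\Big|\mathbb E\big[g(A_h-\phi_h(s_h))\mid z_h\big]\Big|\le\mathcal R:=\varepsilon\sqrt T\Big(4\sqrt{\log\Lambda}+6\sqrt{\log(2/\eta)}\Big)+4T\eta.\tag{1}$$

Fix $h$ and condition on $s_h=s$. Under the unfiltered law, the prefix $\omega$ is independent of the suffix. Put
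$$K(\omega)=\mathbb E[g\mid\omega],\qquad K(\omega,z)=\mathbb E[g\mid\omega,z_h=z],\qquad v(\omega)=\mathbb E_z|K(\omega,z)-K(\omega)| .$$
Since $\mathbb E_\omega[K(A-\phi)]=0$, the inner expectation in (1) equals $\mathbb E_\omega[(K(\omega,z)-K(\omega))(A-\phi)]$.

Draw a second independent prefix $\omega'$ ending at $s$, and mark its quantities with primes. Then $|A-\phi|\le\mathbb E_{\omega'}[K'|A-A'|]/p(s)$. The conditional contribution of $s$ to (1) is therefore at most
$$\frac1{p(s)}\,\mathbb E_{\omega,\omega'}\big[vK'|A-A'|\big].\tag{2}$$

Attach one independent suffix to both prefixes, and write $G=G(X+Y)$ and $G'=G(X'+Y)$. By monotonicity, one of $G,G'$ dominates the other for all suffixes. Hence the suffix average of $\min(G,G')$ is $\min(K,K')$. Since $|A-A'|\le|AB-1|+|A'B-1|$, we obtain
$$\mathbb E\big[\min(K,K')|A-A'|^2\big]\le4\varepsilon(s)^2.\tag{3}$$

Let $I(s)$ be the mutual information between $Y_h$ and $z_h$ given $s_h=s$. The numbers $K(\omega,z)$ and $K(\omega)$ integrate the same $[0,1]$-valued function against the laws of $Y_h$ given $z$ and given $s$. So $(\sqrt{K(\omega,z)}-\sqrt{K(\omega)})^2$ is at most the squared Hellinger distance between these laws, and hence at most their KL divergence. Also $\mathbb E_z(\sqrt{K(\omega,z)}+\sqrt{K(\omega)})^2\le4K$. Cauchy–Schwarz gives
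$$v\le2\sqrt{K\,I(s)}.\tag{4}$$

We bound (2) on three events that cover all cases.

*Case $K\le\eta$.* Here $v\le2\eta$, so the contribution is at most $4\eta$.

*Case $K\ge K'$.* By (4), Cauchy–Schwarz and (3), the contribution is at most
$$\frac{2\sqrt{I(s)}}{p(s)}\,\mathbb E\Big[\sqrt{KK'}\cdot\sqrt{\min(K,K')}\,|A-A'|\Big]\le4\varepsilon(s)\sqrt{I(s)} .$$

*Case $\eta<K<K'$.* Now $X<X'$, so $G\le\sqrt{GG'}$. Put $t(\omega)=\mathbf 1\{K>\eta\}\,v/K$. Writing $K$ as the suffix average of $G$ bounds the contribution by
$$\frac{\mathbb E\big[tK'G\,|AB-1|\big]}{p(s)}+\frac{\mathbb E\big[t\sqrt{G'}\,|A'B-1|\cdot\sqrt G\,K'\big]}{p(s)} .$$
In the first term, $K'$ is independent of the other factors and has mean $p(s)$. That term is at most $\varepsilon(s)\sqrt{\mathbb E t^2}$.

Apply Cauchy–Schwarz to the two displayed factors of the second term. The variable $t$ is independent of $\omega'$ and the suffix, so the first factor has second moment $\varepsilon(s)^2\,\mathbb Et^2$. The variables $G$ and $K'$ are independent, so the second factor has second moment $\mathbb E[G]\,\mathbb E[K'^2]\le p(s)^2$. This case therefore contributes at most $2\varepsilon(s)\sqrt{\mathbb Et^2}$ in total.

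Now remove the conditioning on $s$, and write $t_h$ for $t$ at time $h$. Let $\mathsf H$ denote Shannon entropy. The Markov property gives $\mathsf H(Y_h\mid z_h)=\mathsf H(Y_{h+1}\mid s_{h+1})$, so
$$\sum_h\mathbb E\,I(s_h)=\sum_h\big[\mathsf H(Y_h\mid s_h)-\mathsf H(Y_{h+1}\mid s_{h+1})\big]=\mathsf H(Y_0)\le\log\Lambda.\tag{5}$$

The process $K_h=\mathbb E[g\mid z_0,\dots,z_{h-1}]$ is a martingale in $[0,1]$. The ratio $\rho_h=(K_{h+1}+\eta)/(K_h+\eta)$ has conditional mean one, and $t_h\le2\,\mathbb E[|\rho_h-1|\mid\omega]$. Pinsker's inequality yields $t_h^2\le8\,\mathbb E[-\log\rho_h\mid\omega]$. Telescoping gives
$$\sum_h\mathbb E\,t_h^2\le8\log(2/\eta).\tag{6}$$
Sum the three cases over $h$ and $s$. Cauchy–Schwarz with (5) and (6) proves (1).

**Step 2: suffixes.** The time-reversed chain is Markov and has the same additive score. Applying Step 1 to it gives
$$\sum_h\mathbb E\Big|\mathbb E\big[g(B_{h+1}-\psi_{h+1}(s_{h+1}))\mid z_h\big]\Big|\le\mathcal R.\tag{7}$$

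**Step 3: joining the two.** Let $W=g(\chi-1)$, so that $gA_h\chi_h=g\overline{B_{h+1}}+W\overline{B_{h+1}}$. For a transition $z$ from $s$ to $s'$, put
$$w(z)=\mathbb E[W\overline{B_{h+1}}\mid z],\qquad w(s')=\mathbb E[W\overline{B_{h+1}}\mid s'] .$$
If $p(z)>0$, then $\phi_{h+1}(s')=\overline{\psi_{h+1}(s')}+w(s')/p(s')$, and
$$\begin{aligned}p(z)\big(\phi_h(s)\chi_h-\phi_{h+1}(s')\big)={}&-\chi_h\,\mathbb E[g(A_h-\phi_h(s))\mid z]+\overline{\mathbb E[g(B_{h+1}-\psi_{h+1}(s'))\mid z]}\\&+\big(w(z)-w(s')\big)+\big(p(s')-p(z)\big)\frac{w(s')}{p(s')} .\end{aligned}$$
We bound the expected absolute value of each term, summed over $h$. The first two are covered by (1) and (7).

For the third term, let $W_h=\mathbb E[W\mid z_h,\dots,z_{T-1}]$. The Markov property gives $w(z)-w(s')=\mathbb E[(W_h-W_{h+1})\overline{B_{h+1}}\mid z]$. The increments $W_h-W_{h+1}$ are orthogonal, and $\mathbb E|W|^2\le\varepsilon^2$. The total is thus at most $\varepsilon\sqrt T$.

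For the fourth term, $|w(s')|\le\varepsilon(s')\sqrt{p(s')}$. Both $p(z)$ and $p(s')$ integrate $x\mapsto\mathbb E[G(x+Y_{h+1})\mid s']$ against a conditional law of $X_{h+1}$. As in (4),
$$\mathbb E\big[|p(z_h)-p(s')|\ \big|\ s'\big]\le2\sqrt{p(s')I'(s')},$$
where $I'(s')$ is the mutual information between $X_{h+1}$ and $z_h$ given $s'$. By the time reversal of (5), the total is at most $2\varepsilon\sqrt{T\log\Lambda}$.

Including the reset of $\phi_T$, the sum is at most $2\mathcal R+\varepsilon\sqrt T+2\varepsilon\sqrt{T\log\Lambda}+\varepsilon$. This implies the stated bound. ∎

*Proof of Theorem 2.* Whenever $\phi_0=\phi_T=1$, every trajectory satisfies
$$\chi-1=\sum_h\big(\phi_h(s_h)\chi_h-\phi_{h+1}(s_{h+1})\big)B_{h+1}.\tag{8}$$
The modulus of the $h$-th summand depends only on $z_h$. For a monotone filter, $Q[|\chi-1|]$ is therefore at most $C/p$ times the bound in Lemma 1.

For a product filter, $\mu$ is itself Markov. Put $\phi_h=\mathbb E_\mu[A_h\mid s_h]$, so that $\phi_{h+1}=\mathbb E_\mu[\phi_h\chi_h\mid s_{h+1}]$. By orthogonality,
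$$\sum_h\mu[|\phi_h\chi_h-\phi_{h+1}|^2]=1-|\phi_T|^2 .$$
Resetting $\phi_T$ to $1$ adds $|\phi_T-1|^2$ and makes this sum equal to $\mu[|\chi-1|^2]$. Then (8) and Cauchy–Schwarz give $Q[|\chi-1|]\le\sqrt{CT\mu[|\chi-1|^2]}$.

For finite $f_h$, take $\chi_h=e^{\mathrm i\lambda f_h}$ with $\lambda\in[0,1]$. Then $\mu[|\chi-1|^2]\le4\Delta^2$, so $\varepsilon\le2\Delta\sqrt p$. Moreover,
$$\int_0^1|e^{\mathrm i\lambda F}-1|\,d\lambda\ge\tfrac14\min(1,|F|).$$
To see this, use $|e^{\mathrm ix}-1|\ge|x|/2$ when $|F|\le3$, and $|e^{\mathrm ix}-1|\ge1-\cos x$ otherwise. Integrating over $\lambda$ proves both bounds. Values $f_h=-\infty$ follow by a limit, since there are finitely many trajectories. ∎

## A.3 PROOFS OF THEOREM 1 AND COROLLARY 1

The first lemma is the standard likelihood bound.

**Lemma 2.** *Let $\mathcal F$ be a finite class of sub-probability mass functions. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
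$$\sum_i\log\frac{f(\tau_i)}{\mu(\tau_i)}\le-n\,\mathrm{Hel}^2(f,\mu)+2\log(|\mathcal F|/\delta).$$

*Proof.* We have $\mu[\sqrt{f/\mu}]\le1-\mathrm{Hel}^2(f,\mu)/2$. Apply Markov's inequality to $\prod_i\sqrt{f(\tau_i)/\mu(\tau_i)}$ and take a union bound. ∎

For a nonnegative product $k(\tau)=\prod_hk_h(z_h)$, define $\mu_k=g\pi_\beta k$ and $U_k(\pi)=\sum_\tau R\pi k$. Let $\mathcal E$ be the applicable bound of Theorem 2 with $\Delta^2=14\beta/n$ and $\eta=1/(Tn)$.

**Lemma 3.** *If $\mathrm{Hel}^2(\mu_k,\mu)\le2\beta/n$, then $pU_k(\pi)\ge Q[R]-\mathcal E$ for every $\pi$ and every $C$-supported $Q\le\mathbb P^\pi$.*

*Proof.* The function $F=\log(pk/M^*)$ is additive on trajectories whose transitions have positive probability. These include the supports of $\mu$ and $Q$. Since $(e^{F/2}-1)^2\ge\min(1,F^2)/7$, we have $\mu[\min(1,F^2)]\le14\beta/n$. Theorem 2 then gives
$$pU_k(\pi)\ge Q[Re^F]\ge Q[R]-Q[\min(1,|F|)]\ge Q[R]-\mathcal E .\qquad∎$$

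*Proof of Theorem 1.* Apply Lemma 2 to the laws $\mu_k$ with $k=M/p_M$. On its event, $M^*\in\widehat{\mathcal P}$, and every member of $\widehat{\mathcal P}$ satisfies $\mathrm{Hel}^2(\mu_k,\mu)\le2\beta/n$. For $(\pi,Q)$ attaining $J_C$, Lemma 3 gives
$$\frac{J(\hat\pi)}p\ge\min_{M\in\widehat{\mathcal P}}\frac{J_M(\hat\pi)}{p_M}\ge\min_{M\in\widehat{\mathcal P}}\frac{J_M(\pi)}{p_M}\ge\frac{J_C-\mathcal E}p .$$
In the monotone case, the term $32C/(pn)$ is absorbed when $pn\ge1$. Otherwise the claimed bound is trivial. ∎

*Proof of Corollary 1.* For a triple $(M,b,g')$ with retention rate $p'$, put $k=M/p'$, $F=\log(pk/M^*)$ and $F_b=\log(b(\tau)/\pi_\beta(\tau))$. On the support of $\mu$, the triple's likelihood ratio is $g'e^{F+F_b}$.

Since $g'\in\{0,1\}$, Lemma 2 gives $\mu[\min(1,(F+F_b)^2)]\le14\beta/n$ throughout the confidence set. Since $\mu\le\mathbb P^{\pi_\beta}/p$, we also have $\mu[\min(1,F_b^2)]\le7\epsilon_\beta^2/p$. Thus $\mu[\min(1,F^2)]\le28\beta/n+14\epsilon_\beta^2/p$, and the rest of the proof is unchanged. ∎

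## A.4 PROOF OF THEOREM 3

We may assume $n\ge2$ and $pn\ge1$. Let $\mathcal L^*=\sum_i\log(M^*(\tau_i)/p)$.

Mix the initial law and each outcome law of $M^*$ with the uniform law, giving the latter weight $1/(Tn^3)$. Call the result $M^\circ$. Every trajectory law changes by at most $n^{-3}$ in total variation, so $|p_{M^\circ}/p-1|\le n^{-2}$. Hence $M^\circ/p_{M^\circ}=k_{\theta^\circ}$ for a parameter in the box, with $Z(\theta^\circ)=1$. Since $M^\circ\ge(1-n^{-3})M^*$, we have $\mathcal L(\theta^\circ)\ge\mathcal L^*-1$.

Round any feasible $\theta$ down to $\theta'$ on the grid of spacing $1/(nT)$. Then $Z(\theta')\le1$, $\mathcal L(\theta')\ge\mathcal L(\theta)-1$ and $U_{\theta'}\le U_\theta$. The number $\mathcal N$ of rounded points satisfies $\log\mathcal N\lesssim E\log(En)$, so $\beta\ge2\log(\mathcal N/\delta)+2$.

Lemma 2 now shows that $\theta^\circ\in\widehat\Theta$, and that $\mathrm{Hel}^2(\mu_{k_{\theta'}},\mu)\le2\beta/n$ for all $\theta\in\widehat\Theta$. By Lemma 3, $J_{M^\circ}(\hat\pi)/p_{M^\circ}\ge(J_C-\mathcal E)/p$. Therefore $J(\hat\pi)\ge J_C-\mathcal E-2n^{-2}$.

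Both $Z$ and $U_\theta(\pi)$ are nonnegative sums of exponentials of linear forms, so they are convex in $\theta$. Also $U_\theta$ is linear over mixtures of the finitely many deterministic policies. The minimax theorem gives the duality.

Finally, $\max_\pi U_\theta(\pi)=\sum_{s_1}e^{\theta(s_0,s_1)}V_1(s_1,0)$, where
$$V_T(s,x)=x,\qquad V_h(s,x)=\max_a\sum_{r,s'}e^{\theta(s,a,r,s')}V_{h+1}(s',x+r).$$
To compute $Z$, use the terminal value $G(x)$ and average over $\pi_\beta$ instead of maximizing. Each state has at most $\Lambda$ reachable values of $x$. ∎

## A.5 PROOF OF THEOREM 4

In the instance for (i), the agent walks on a ring. Almost all retained walks have the same total score, so they reveal almost nothing about which direction is safer. The best policy circles the ring many times.

**Construction.** Let $b=\lfloor\sqrt{H-2}\rfloor$. For an integer $L\ge9$ chosen below, put
$$q=e^{-L},\qquad m=Lb,\qquad t=m+8b<2m,\qquad D=b^2+2t .$$
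We will have $L\le\log(C/p)$, so the condition on $H$ ensures $b^2\ge4t$. Let $0<\kappa\le1/(4D)$ and $\iota=\kappa/240$. Models are indexed by $\sigma\in\{\pm1\}^d$. The initial state is a uniform pair $(j,i)\in[d]\times\mathbb Z_m$, and $j$ never changes.

1. The agent either *gambles*, or *enters* with an integer $x\in[0,t]$ satisfying $x\equiv i\pmod m$. A gamble pays $1$ with probability $2p$ and ends play. Entering pays $\iota x$. The behavior chooses each of the at most two values of $x$ with probability $e^{-x/b}/4$, and otherwise gambles.
2. For $b^2$ steps, the agent moves by $\pm1$ on $\mathbb Z_m$ and is paid $\iota(1\pm1)$. The behavior is uniform. Let $\xi$ be the integer sum of these moves.
3. At the final position $i'$, the agent either *quits*, or *exits* with an integer $y\in[0,t]$ satisfying $i'+y\equiv t\pmod m$. Exiting pays $1/2+\iota y$. The behavior chooses each $y$ with probability $e^{-y/b}/4$, and otherwise quits.

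Any remaining steps are idle. An entry, a move $a=\pm1$, and an exit survive with respective probabilities
$$e^{\kappa(\sigma_jx-t)},\qquad e^{\kappa(\sigma_ja-1)},\qquad e^{\kappa(\sigma_j(y-t)-t)} .$$
A crash pays nothing and ends play.

Call an action sequence *complete* if it enters and exits. Put $V=x+\xi+y-t$, so that $V\in m\mathbb Z$ and $|V|\le D$. A complete sequence survives with probability $e^{\kappa(\sigma_jV-D)}\ge e^{-1/2}$.

The filter keeps returns of at least $1/2+\iota(t+b^2)$. These are exactly the won gambles and the surviving complete sequences with $V\ge0$.

**Retained mass.** Given $j$ and ignoring crashes, a complete sequence together with its initial position has behavior probability
$$\frac{2^{-b^2}}{16m}\,e^{-(t+V-\xi)/b}.\tag{9}$$
For uniform moves, $\mathbb E e^{\xi/b}\le e^{1/2}$. Summing (9) over $x$ and the moves shows that $V=km$ has weight at most $q^{k+1}$, for each integer $k\ge0$. The sequences with $V\ge0$ therefore have total weight at most $2q$. Their weighted sum of $V^2$ is at most
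$$\Sigma:=2q^2m^2 .$$

**Coverage.** A sequence with $V=0$ corresponds to an integer walk from $x\in[0,t]$ to $t-y\in[0,t]$. If $|\xi|\le8b$, its weight (9) is at least a constant times $2^{-b^2}q/m$.

For a given entry $x$, Chebyshev's inequality and symmetry show that at least $3/8$ of the move sequences have $|\xi|\le2b$ and end in $[0,t]$. The same holds in reverse for each exit.

For a given move at a given time and position, lift the position to $[4b,4b+m)$. With probability at least $9/16$, the earlier moves and the later moves each sum to at most $2b$ in absolute value. Both endpoints then lie in $[0,t]$.

Hence every initial state and every surviving entry, move or exit has unnormalized retained mass at least $c_1q/(dm)$, for an absolute constant $c_1\le1$. Choose $L=\lfloor\log(c_1C/(3p))\rfloor$. Then $q\asymp p/C$. For large $C_0$ we have $L\ge9$ and $2q\le p$, so all retention rates lie in $[p,3p]$. Each of these transitions thus has $\mu$-mass at least $1/(Cdm)$.

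**Regret.** The comparator always moves in direction $\sigma_j$. It takes the largest available $x,y$ if $\sigma_j=1$, and the smallest otherwise. Each of its surviving transitions has probability at most $1/(dm)$, so its surviving trajectories are $C$-supported.

The available values of $V$ are the multiples of $m$ in $[x+\xi-t,\,x+\xi]$. The comparator therefore maximizes $\sigma_jV$ from every initial state, and it achieves $\sigma_jV\ge b^2-t$. A complete sequence with $\sigma_j\xi\le0$ has $\sigma_jV\le t$, which is smaller by at least $b^2/2$.

Ignore for the moment the rewards proportional to $\iota$, which total at most $2\iota D\le\kappa b^2/80$. Such a sequence then loses at least $\kappa b^2/10$. So does gambling or quitting, because the comparator earns at least $0.3$.

Let $\hat u_j^\pm$ be the probability that the output policy, given $j$ and run without crashes, plays a complete sequence with $\pm\xi>0$. These numbers depend only on the policy, and $\hat u_j^++\hat u_j^-\le1$. We have shown that
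$$J_C-J(\hat\pi)\ge\frac{\kappa b^2}{10}\cdot\frac1d\sum_j\big(1-\hat u_j^{\sigma_j}\big)-\frac{\kappa b^2}{80}.\tag{10}$$

**Indistinguishability.** Flip one coordinate of $\sigma$. The square root of the survival probability of a complete sequence changes by at most $\kappa|V|$. The unnormalized retained measures thus have squared Hellinger distance at most $\kappa^2\Sigma/d$. Normalizing multiplies this bound by at most $4/p$. Set
$$\kappa=\min\Big\{\frac1{4D},\ \sqrt{\frac{dp}{16n\Sigma}}\Big\}.$$
The two laws of the dataset are then within total variation $1/2$. Averaging over $\sigma$, as in Assouad's lemma, each term $1-\hat u_j^{\sigma_j}$ has expectation at least $1/4$. By (10), the average regret is at least $\kappa b^2/80$. Substituting $\Sigma=2q^2L^2b^2$, $q\asymp p/C$ and $D\le3b^2/2$ proves (i).

**Success filter.** For (ii), take $m=1$ and $t=\iota=0$. Let the behavior enter with probability $q=12p/C$ and always exit. Keep the episodes with no crash, lost gamble or quit. This is a product filter, and it keeps exactly the positive returns.

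Retention rates again lie in $[p,3p]$. Every surviving transition of the walk has unnormalized retained mass at least $e^{-1/2}q/(2d)$, so the comparator's surviving trajectories are $C$-supported. Now $V=\xi$, and the preceding argument applies with $\Sigma=qb^2$. It gives regret at least a constant times $\min\{1,\sqrt{CHd/n}\}$. ∎
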